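# ON NECESSARY OPTIMALITY CONDITIONS FOR DISCRETE MINIMAX PROBLEMS WHICH ARE REGULAR UP TO A COMPACT SET

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Throughout, $X$ and $Y$ are real Banach spaces, $C\subset X$ is a non-empty closed convex set and $K\subset Y$ is a closed convex cone. Given functionals $f_1,\dots,f_N$ on $X$ and a map $F:X\to Y$, we study the problem

$$(P)\qquad \begin{cases}\text{minimize }\max\limits_{1\le i\le N}f_i(x),\\ \text{subject to }F(x)\in K,\ x\in C.\end{cases}$$

For $N=1$ and continuously differentiable $F$, Kuhn-Tucker multipliers exist at every local solution $\bar x$ which is regular in the sense of Robinson [9] and Zowe and Kurcyusz [14]. Luu [7, Theorem 4.1] states this for all $N$, with Gâteaux derivatives at $\bar x$ only. His proof, however, uses the tangent cone theorem of [14], and some further hypothesis on $F$ is indispensable (see Section 5).

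Several such hypotheses are known. Halkin [4], Ye [12] and Yilmaz [13] work with derivatives at the single point $\bar x$, but with finitely many constraints. Jourani and Silva [5] allow any $Y$. They require a linear error bound for the constraints, which they derive from uniform regularity of the Gâteaux derivatives at all points near $\bar x$. Liu, Lü, Zhang and Zhang [6] replace regularity by finite codimensionality, for reflexive $Y$, provided that the variations near $\bar x$ approximate those at $\bar x$ uniformly. Without such continuity, conditions of finite codimension type lead to rules with approximate or limiting subdifferentials [3], [8]. These sets can be much larger than the derivative, even for an everywhere differentiable map.

Our aim is to obtain multipliers for the derivatives at $\bar x$ themselves when the constraints are regular around $\bar x$ only *up to a fixed compact subset of $Y$*. The data are assumed Hadamard differentiable at $\bar x$, and $F$ continuous near $\bar x$. Our hypothesis does not require derivatives elsewhere. If $F$ is Fréchet differentiable or strictly Hadamard differentiable at each of the other points near $\bar x$, it holds as soon as

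$$B_Y\subset F'(x)\big(C(x)\cap\kappa B_X\big)-\big(K(k)\cap\kappa B_Y\big)+Q+\theta B_Y \tag{1.1}$$

for all $(x,k)\in C\times K$ near $(\bar x,F(\bar x))$, with fixed $\kappa>0$, $\theta\in[0,1)$ and a fixed compact set $Q$. Here $B_X,B_Y$ are the closed unit balls, $C(x)=\mathbb R_+(C-x)$ and $K(k)=\mathbb R_+(K-k)$. The operators $F'(x)-F'(\bar x)$ need be neither small nor compact, and the constraints need not admit a linear error bound. To our knowledge, this multiplier rule is new.

Section 2 contains an auxiliary deformation lemma. In Section 3 we use it to compute the tangent cone of the feasible set. The main result, Theorem 4.1, gives Fritz John multipliers, and Kuhn-Tucker multipliers if the linearized constraints have dense range. It contains the rule of [7] for continuously differentiable $F$ and Hadamard differentiable $f_i$, as well as the rules of [4] and, in Banach spaces, [13, Theorem 2.2]. It also covers regular solutions for Lipschitz maps whose remainder has difference quotients that are precompact modulo $K$. In Section 5 we show that this precompactness is the exact condition of its kind when $Y$ is separable or reflexive. We also show that Gâteaux derivatives in (1.1), which suffice in [5] where $Q=\{0\}$, do not suffice in general.

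## 2. A deformation lemma

Let $(Z,\rho)$ be a complete metric space, with open balls $B(z,r)$, and let $\varphi:Z\to\mathbb R$ be continuous. We say that $\varphi$ *descends at rate $\sigma>0$ at $z$* if there are $r>0$ and a continuous map $\eta:B(z,r)\times[0,r]\to Z$ such that

$$\rho(\eta(w,s),w)\le s,\qquad \varphi(\eta(w,s))\le\varphi(w)-\sigma s+o(\rho(w,z)+s), \tag{2.1}$$

where the last term refers to $(w,s)\to(z,0)$. Without that term, (2.1) is the condition defining the weak slope of Degiovanni and Marzocchi [2]. The error term is in the spirit of Treiman's B-derivative [11], and it admits functions whose derivative is discontinuous.

A *datum* $(P,\gamma,J,V)$ consists of a compact polyhedron $P$, a continuous map $\gamma:P\to Z$, and sets $J\subset V\subset P$ with $J$ closed and $V$ open. A *deformation* of the datum is a homotopy $\psi_s:P\to Z$, $0\le s\le1$, with $\psi_0=\gamma$ and $\psi_s=\gamma$ outside $V$. Its *displacement* and *gain* are

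$$D_s(u)=\rho(\psi_s(u),\gamma(u)),\qquad \Gamma_s(u)=\varphi(\gamma(u))-\varphi(\psi_s(u)).$$

Unless a smaller set is named, inequalities for these functions are meant on all of $P$ and for all $s$.

LEMMA 2.1. *Let $\varphi$ descend at rate $\sigma$ at every point of an open set $\Omega$. Let $0<b<\sigma$ and $\delta,\varepsilon>0$. Then every datum with $\operatorname{dist}(\gamma(V),Z\setminus\Omega)\ge2\delta$ has a deformation such that*

$$D_s\le\delta+\varepsilon,\qquad bD_s\le\Gamma_s+\varepsilon,\qquad \Gamma_1\ge b\delta\ \text{ on }J. \tag{2.2}$$

PROOF: We use induction on $\dim P$, the case of the empty polyhedron being trivial. Let $m\ge0$, and suppose that the lemma holds, for all $b$, in dimensions less than $m$.

Fix $b$ and put $\nu=3m+5$. Call a pair $(z,\delta)$ *good* if, for every $\varepsilon>0$, every datum with $\dim P\le m$ and $\gamma(V)\subset B(z,\nu\delta)$ has a deformation such that

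$$D_s\le3\delta,\qquad \Gamma_s\ge-b\delta,\qquad bD_1\le\Gamma_1+\varepsilon,\qquad \Gamma_1\ge b\delta\ \text{ on }J. \tag{2.3}$$

*Step 1. Let $z\in\Omega$. If $\delta$ is small enough, all pairs $(z',\delta)$ with $\rho(z',z)\le2\nu\delta$ are good.*

Choose $c\in(b,\sigma)$ and put $\vartheta=\frac13\min\{b,c-b\}$. For small $\delta$ the ball $B(z,(3\nu+2)\delta)$ lies in $\Omega$, and for $w$ in this ball and $0\le s\le\delta$ the point $\eta(w,s)$ is defined and

$$\varphi(\eta(w,s))\le\varphi(w)-\sigma s+\vartheta\delta .$$

Consider a datum with $\dim P\le m$ and $\gamma(V)\subset B(z,3\nu\delta)$, and let $0<\varepsilon\le\min\{\vartheta\delta,\delta/2\}$.

Triangulate $P$ so finely that the union $P_1$ of the closed simplices meeting $J$ lies in $V$. Let $P_0$ be the $(m-1)$-skeleton of $P_1$. The set $P_1\setminus P_0$ is a union of open $m$-simplices, so it is open in $P$.

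Apply the induction hypothesis, with $c$ in place of $b$, to $(P_0,\gamma|_{P_0},P_0,P_0)$. By the homotopy extension property of polyhedral pairs, the resulting deformation extends to a homotopy $\psi_s:P\to Z$ starting at $\gamma$. Since $[0,1]$ is compact, the inequalities $D_s<\delta+2\varepsilon$ and $cD_s<\Gamma_s+2\varepsilon$ hold for all $s$ on an open set $V_0$ with $P_0\subset V_0\subset V$. Take a continuous $\mu:P\to[0,1]$ equal to $1$ on $P_0$ and to $0$ outside $V_0$. Then $\beta_s(u)=\psi_{s\mu(u)}(u)$ is a deformation of our datum, with

$$D^\beta_s\le2\delta,\qquad cD^\beta_s\le\Gamma^\beta_s+2\varepsilon .$$

The open set $V_1=\{u\in V\mid\Gamma_1^\beta(u)>c\delta-\varepsilon\}$ contains $P_0$, so $P_1\cup V_1$ is open. Take a continuous $\lambda:P\to[0,1]$ equal to $1$ on $P_1$, with closed support in $P_1\cup V_1$. Consider the deformation given on $V$ by

$$(u,s)\mapsto\eta(\beta_s(u),s\delta\lambda(u))$$

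and by $\gamma$ elsewhere. It is continuous, since it coincides with $\beta$ outside the support of $\lambda$. It satisfies

$$D_s\le D_s^\beta+s\delta\lambda\le3\delta,\qquad \Gamma_s\ge\Gamma^\beta_s+\sigma s\delta\lambda-\vartheta\delta\ge-3\vartheta\delta\ge-b\delta .$$

At $s=1$ there are three cases.

- Where $\lambda=0$ it coincides with $\beta$, so $bD_1\le\Gamma_1+2\varepsilon$.
- Where $\lambda=1$, in particular on $J$, we have $\Gamma_1-bD_1\ge(\sigma-b-3\vartheta)\delta\ge0$ and $\Gamma_1\ge(\sigma-3\vartheta)\delta\ge b\delta$.
- A point with $0<\lambda<1$ lies in $V_1$. There
$$\Gamma_1^\beta-bD_1^\beta\ge\Big(1-\frac bc\Big)\Gamma_1^\beta-\frac{2b\varepsilon}{c}\ge(c-b)\delta-2\varepsilon,$$
whence $\Gamma_1-bD_1\ge(c-b-3\vartheta)\delta\ge0$.

Thus (2.3) holds with $2\varepsilon$ in place of $\varepsilon$, which suffices.

*Step 2. Let a datum with $\dim P\le m$ and numbers $\delta,\delta'>0$ be given. Suppose that $(z',\delta')$ is good whenever $\operatorname{dist}(z',\gamma(V))\le\delta+\delta'$. Then for every $\varepsilon>0$ there is a deformation with*

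$$D_s\le\delta+\nu\delta',\quad bD_s\le\Gamma_s+5b\delta',\quad bD_1\le\Gamma_1+\varepsilon,\quad \Gamma_1\ge b\delta\ \text{ on }J. \tag{2.4}$$

We may assume that $\varepsilon\le b\delta'/3$. Fix an integer $n$ with $n\delta'\ge\delta+\delta'$. We shall concatenate finitely many *moves*, each a deformation of the current map satisfying (2.3) with $\delta'$ in place of $\delta$. The moves are grouped in $n$ rounds, and their tolerances in (2.3) are chosen to add up to at most $\varepsilon/n$ in each round. Let $D,\Gamma$ denote the displacement and gain of the current map relative to $\gamma$. By the third inequality of (2.3), we have $bD\le\Gamma+\varepsilon$ after every move, and no succession of moves lowers $\Gamma$ by more than $\varepsilon$.

Let $g$ be the current map at the beginning of a round, and put

$$J'=\{u\in J\mid\Gamma(u)\le b\delta+\varepsilon\},\qquad V'=\{u\in V\mid\Gamma(u)<b\delta+2\varepsilon\}.$$

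On $V'$ we have $D\le\delta+\delta'$. The covering dimension of $P$ is at most $m$. Hence there are finitely many non-empty open sets $V_i\subset V'$ and closed sets $J_i\subset V_i$ such that the $J_i$ cover $J'$, $\operatorname{diam}g(V_i)\le\delta'$, and no point lies in more than $m+1$ of the $V_i$. Pick $z_i\in g(V_i)$. The pairs $(z_i,\delta')$ are good.

The round consists of one move for each pair $(J_i,V_i)$ in turn. This is possible: before the $i$-th move, the image of a point of $V_i$ has been moved at most $m$ times in this round, so it lies within $(3m+1)\delta'<\nu\delta'$ of $z_i$.

During the round, $D\le\delta+\delta'+3(m+1)\delta'\le\delta+\nu\delta'$ on $V'$, and the map does not change outside $V'$. During any move, $bD-\Gamma\le\varepsilon+3b\delta'+b\delta'\le5b\delta'$. Finally, let $u\in J$. If $u\in J'$ in every round, its final gain is at least $nb\delta'-\varepsilon\ge b\delta$. Otherwise its gain exceeds $b\delta+\varepsilon$ at the beginning of some round, and therefore exceeds $b\delta$ at the end. This proves (2.4).

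*Step 3. The pair $(z,\delta)$ is good whenever $\operatorname{dist}(z,Z\setminus\Omega)>2\nu\delta$.*

We argue as in Goursat's proof of the Cauchy integral theorem. For $\delta'=\delta/\nu$, (2.4) implies (2.3). So if a pair $(z,\delta)$ is not good, then by Step 2 some pair $(z_1,\delta/\nu)$ with $\rho(z_1,z)\le(\nu+2)\delta$ is not good. Iterating, we obtain pairs $(z_n,\delta_n)$ which are not good, with $z_0=z$, $\delta_n=\nu^{-n}\delta$ and $\rho(z_{n+1},z_n)\le(\nu+2)\delta_n$. The $z_n$ converge to a point $z_\infty$, and $\rho(z_n,z_\infty)\le2\nu\delta_n$ because $\nu\ge5$. Then $z_\infty\in\Omega$, and Step 1 at $z_\infty$ is contradicted for large $n$.

To prove the lemma, choose $\delta'$ with $\delta-\delta'>2\nu\delta'$, $\nu\delta'\le\varepsilon$ and $5b\delta'\le\varepsilon$. By Step 3 the hypothesis of Step 2 holds, and (2.4) gives (2.2). ∎

LEMMA 2.2. *Let $\varphi\ge0$, and let $\varphi$ descend at rate $\sigma$ at every point of an open set $\Omega_0$ at which $\varphi>0$. Let $0<b<\sigma$, let $\gamma$ be a continuous map of a non-empty compact polyhedron $P$ into $Z$, and put $a=\max\varphi\circ\gamma$. If $\operatorname{dist}(\gamma(P),Z\setminus\Omega_0)>a/b$, then there is a continuous $\gamma':P\to Z$ with*

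$$\varphi(\gamma'(u))=0,\qquad\rho(\gamma'(u),\gamma(u))\le a/b\qquad(\forall u\in P).$$

PROOF: As in the proof of the mountain pass theorem in [1], we apply Ekeland's variational principle in a space of maps. The function $\Phi(g)=\max\varphi\circ g$ is continuous and non-negative on the space of continuous maps $g:P\to Z$, which is complete in the uniform metric $\rho_\infty$. Hence there is $\gamma'$ with

$$\Phi(\gamma')+b\rho_\infty(\gamma',\gamma)\le a,\qquad \Phi(g)\ge\Phi(\gamma')-b\rho_\infty(g,\gamma')\quad(\forall g).$$

In particular $\gamma'(P)\subset\Omega_0$. Suppose that $a'=\Phi(\gamma')>0$, and put

$$\Omega=\Omega_0\cap\{\varphi>0\},\qquad J=\{\varphi\circ\gamma'\ge3a'/4\},\qquad V=\{\varphi\circ\gamma'>a'/2\}.$$

The set $\gamma'(\overline V)$ is a compact subset of $\Omega$. Take $c\in(b,\sigma)$. For small $\delta$ and $\varepsilon$, Lemma 2.1 gives a map $g$ with $\rho_\infty(g,\gamma')\le\delta+\varepsilon$ and

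$$\Phi(g)\le\max\{a'-c\delta,\ 3a'/4+\varepsilon\}=a'-c\delta .$$

It follows that $c\delta\le b(\delta+\varepsilon)$, which is false when $\varepsilon/\delta$ is small. So $a'=0$. ∎

## 3. A necessary condition in terms of tangent directions

We recall that $F$ is *Hadamard differentiable* at $x$ if there is a bounded linear operator $F'(x)$ such that, for each $h\in X$,

$$\frac{F(x+sv)-F(x)}s\to F'(x)h\qquad(v\to h,\ s\downarrow0).$$

The convergence is then uniform for $h$ in compact sets. A map which is Lipschitz near $x$ and Gâteaux differentiable at $x$ has this property.

Let $M$ be the feasible set of (P) and let $\bar x\in M$. In Sections 3 and 4 we assume that **$F$ is continuous near $\bar x$, and $f_1,\dots,f_N,F$ are Hadamard differentiable at $\bar x$**. We write

$$\bar y=F(\bar x),\qquad A=F'(\bar x),\qquad R(\bar x)=\{i\mid f_i(\bar x)=\max_jf_j(\bar x)\}.$$

The tangent cone $T_M(\bar x)$ consists of the limits of sequences $(x_n-\bar x)/t_n$ with $x_n\in M$ and $t_n\downarrow0$. The point $\bar x$ is *regular* [14], [7] if $AC(\bar x)-K(\bar y)=Y$. We shall also use the weaker condition

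$$\overline{AC(\bar x)-K(\bar y)}=Y. \tag{3.1}$$

We call $\bar x$ *regular up to a compact set* if there exist numbers $r,\kappa>0$, $\theta\in[0,1)$, a non-empty compact convex symmetric set $Q\subset Y$ and a decomposition $F=G+H$ with the following properties.

(a) $H$ takes values in a finite-dimensional subspace, is continuous near $\bar x$ and is Hadamard differentiable at $\bar x$.

(b) $B_Y\subset A(C(\bar x)\cap\kappa B_X)-K(\bar y)+Q+\theta B_Y$.

(c) Whenever $x\in C$, $0<\|x-\bar x\|<r$, $k\in K$, $\|k-\bar y\|<r$ and $y\in Y$, $\|y\|=1$, there are $h\in C(x)\cap\kappa B_X$ and $l\in K(k)\cap\kappa B_Y$ such that

$$\operatorname{dist}\big(G(w+sv)-G(w)-s(l+y),\ K+sQ\big)\le\theta s+o(\|w-x\|+s) \tag{3.2}$$

as $w\to x$, $v\to h$, $s\downarrow0$ with $w,\,w+sv\in C$.

No uniformity with respect to $x,k,y$ is required of the last term in (3.2).

We begin with a linear lemma. The weak* argument in its proof is the usual one for sets of finite codimension (compare [6, Lemma 2.2]).

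LEMMA 3.1. *Let $A:X\to Y$ be any bounded linear operator between Banach spaces, and let $S\subset X$, $T\subset Y$ be closed convex cones. Suppose that*

$$B_Y\subset A(S\cap\kappa B_X)-T+Q+\theta B_Y$$

*with $Q$ compact, $\kappa>0$ and $0\le\theta<1$. If $AS-T$ is dense in $Y$, then $AS-T=Y$.*

PROOF: Let $W$ be the closure of $A(S\cap B_X)-T$. If $0\notin\operatorname{int}W$, separation gives unit functionals $y_n^*$ with $\sup_Wy_n^*\le1/n$. The hypothesis yields $1\le\kappa/n+\max_Qy_n^*+\theta$. Since $Q$ is compact, a weak* cluster point $y^*$ of $(y_n^*)$ satisfies $\max_Qy^*\ge1-\theta$, so $y^*\ne0$. But $y^*\le0$ on $W$, hence on the dense cone $AS-T$, which is impossible.

Thus $aB_Y\subset W$ for some $a>0$. Given $y\in aB_Y$, we can choose successively $h_n\in S\cap2^{-n}B_X$ and $l_n\in T$, $n\ge0$, with

$$\Big\|y-\sum_{j\le n}(Ah_j-l_j)\Big\|\le2^{-n-1}a .$$

Both $\sum h_n$ and $\sum l_n$ converge absolutely, and so $y\in AS-T$. ∎

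From now on, $S=\overline{C(\bar x)}$ and $T=\overline{K(\bar y)}$.

THEOREM 3.2. *Let $\bar x$ be regular up to a compact set, and let (3.1) hold. Then*

$$T_M(\bar x)=\{d\in S\mid Ad\in T\}.$$

PROOF: The inclusion $\subset$ follows from Hadamard differentiability.

For the converse, replace $Q$ by the symmetric convex hull of a fine finite net in $Q$, and increase $\theta$ slightly. We may then assume that $Q$ and the range of $H$ lie in a finite-dimensional subspace $E$. We may also assume that $G$ and $H$ are continuous on $\bar x+rB_X$.

The function $p(y)=\operatorname{dist}(y,K)$ is sublinear, and $p(y)\le\|y\|$. Using the maximum norm on the product, define

$$Z=\{(x,k,e)\in C\times K\times E\mid\|x-\bar x\|\le r\},\qquad\varphi(x,k,e)=p(G(x)-k+e),$$

$$\Omega_0=\{(x,k,e)\in Z\mid0<\|x-\bar x\|<r,\ \|k-\bar y\|<r\}.$$

Put $\varepsilon_0=(1-\theta)/4$ and $\kappa_1=\kappa+1+\max_{q\in Q}\|q\|$.

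*Step 1. The function $\varphi$ descends at rate $\varepsilon_0/\kappa_1$ at each $z=(x,k,e)\in\Omega_0$ with $\varphi(z)>0$.*

Let $u=G(x)-k+e$. Choose $k_1\in K$ such that $a=\|k_1-u\|$ satisfies $p(u)>(1-\varepsilon_0)a$, and put $y=(k_1-u)/a$. We have

$$u'+sy=\Big(1-\frac sa\Big)u'+\frac sak_1+\frac sa(u'-u).$$

Hence, for $u'$ near $u$ and $0\le s\le a$,

$$p(u'+sy)\le p(u')-\frac sa\big(p(u')-\|u'-u\|\big)\le p(u')-(1-\varepsilon_0)s. \tag{3.3}$$

Take $h,l$ from (c), and $\mu>0$ with $x+\mu h\in C$ and $k+\mu l\in K$. For $z'=(w,k',e')\in Z$ near $z$ put

$$v=h+(x-w)/\mu,\qquad l'=l+(k-k')/\mu .$$

By convexity, $w+sv\in C$ and $k'+sl'\in K$ for $0\le s\le\mu$. Write

$$\omega(w,s)=G(w+sv)-G(w)-s(l+y).$$

For small $s>0$, the points $q\in Q$ such that

$$p(\omega(w,s)-sq)<\operatorname{dist}(\omega(w,s),K+sQ)+\varepsilon_0s \tag{3.4}$$

form a non-empty convex set. For fixed $q$, (3.4) is an open condition on $(w,s)$. A partition of unity therefore gives a continuous solution $q(w,s)\in Q$ of (3.4). Set

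$$\zeta(z',s)=(w+sv,\ k'+sl',\ e'-sq(w,s)),\qquad\zeta(z',0)=z'.$$

Since $Q$ is bounded, $\zeta$ is continuous also at $s=0$. Near $(z,0)$ it takes values in $Z$, and we have $\|\zeta(z',s)-z'\|\le\kappa_1s$ and $\|l-l'\|\le\varepsilon_0$. With $u'=G(w)-k'+e'$, relations (3.2)–(3.4) give

$$\begin{aligned}\varphi(\zeta(z',s))&\le p(u'+sy)+p(\omega(w,s)-sq(w,s))+s\|l-l'\|\\&\le\varphi(z')-(1-\theta-3\varepsilon_0)s+o(\|z'-z\|+s).\end{aligned}$$

Since $1-\theta-3\varepsilon_0=\varepsilon_0$, the map $\eta(z',s)=\zeta(z',s/\kappa_1)$ satisfies (2.1) with the stated rate.

*Step 2. Every $d\in S$ with $Ad\in T$ belongs to $T_M(\bar x)$.*

We may assume that $d\ne0$. Let $P$ be a simplex in $E$ containing $0$ in its interior relative to $E$. By (b), (3.1) and Lemma 3.1, its vertices can be written as $\xi_j=Ah_j-l_j$ with $h_j\in S$, $l_j\in T$. Let $h:P\to X$ be the affine map with $h(\xi_j)=h_j$. Put $c=\max_j\|h_j\|$, and fix $\varepsilon>0$ with $\varepsilon c\le\|d\|/2$.

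We have $d+\varepsilon h_j\in S$ and $Ad+\varepsilon l_j\in T$. Since $C$ and $K$ are convex, they contain, as $t\downarrow0$, points of the form

$$\bar x+t(d+\varepsilon h_j)+o(t)\qquad\text{and}\qquad\bar y+t(Ad+\varepsilon l_j)+o(t),$$

respectively. Let $x_t:P\to C$ and $k_t:P\to K$ be the affine maps with these values at the vertices. Uniformly in $\xi\in P$,

$$x_t(\xi)=\bar x+t(d+\varepsilon h(\xi))+o(t),\qquad F(x_t(\xi))-k_t(\xi)=t\varepsilon\xi+o(t).$$

Put $e_t(\xi)=H(x_t(\xi))-t\varepsilon\xi$ and $\gamma_t=(x_t,k_t,e_t)$. Then $\max\varphi\circ\gamma_t=o(t)$, whereas $\operatorname{dist}(\gamma_t(P),Z\setminus\Omega_0)\ge t\|d\|/3$ for small $t$. By Step 1 and Lemma 2.2 there are continuous maps $(x_t',k_t',e_t'):P\to Z$, at uniform distance $o(t)$ from $\gamma_t$, along which $\varphi$ vanishes. Thus

$$G(x_t'(\xi))+e_t'(\xi)\in k_t'(\xi)+K\subset K\qquad(\forall\xi\in P). \tag{3.5}$$

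It remains to solve a finite-dimensional equation. For this we use Brouwer's theorem, following Halkin [4]. The Hadamard differentiability of $H$ gives $H(x_t'(\xi))-H(x_t(\xi))=o(t)$ uniformly on $P$. Hence the continuous maps

$$\pi_t(\xi)=\frac{H(x_t'(\xi))-e_t'(\xi)}{t\varepsilon}\in E$$

converge uniformly to the identity of $P$. For small $t$, the map $\xi\mapsto\xi-\pi_t(\xi)$ sends $P$ into $P$ and so has a fixed point $\xi_t$. There $e_t'(\xi_t)=H(x_t'(\xi_t))$, and (3.5) shows that $x_t'(\xi_t)\in M$. Therefore

$$\limsup_{t\downarrow0}\frac{\operatorname{dist}(\bar x+td,M)}t\le\varepsilon c .$$

Letting $\varepsilon\downarrow0$, we obtain $d\in T_M(\bar x)$. ∎

COROLLARY 3.3. *If, in addition, $\bar x$ is a local solution of (P), then*

$$\max_{i\in R(\bar x)}\langle f_i'(\bar x),d\rangle\ge0\qquad\text{for all }d\in S\text{ with }Ad\in T .$$

PROOF: By Theorem 3.2 there are $x_n\in M$ and $t_n\downarrow0$ with $(x_n-\bar x)/t_n\to d$. If the maximum were negative, Hadamard differentiability would give $f_i(x_n)<\max_jf_j(\bar x)$ for every $i$ and all large $n$. This contradicts local optimality. ∎

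## 4. The Fritz John and Kuhn-Tucker type necessary conditions

We write $K^*$ for the cone of continuous linear functionals which are non-negative on $K$.

THEOREM 4.1. *Let $\bar x$ be a local solution of (P). Suppose that $f_1,\dots,f_N,F$ are Hadamard differentiable at $\bar x$, that $F$ is continuous near $\bar x$, and that $\bar x$ is regular up to a compact set. Then there exist $\alpha_i\ge0$ $(i\in R(\bar x))$ and $\Lambda\in K^*$, not all zero, such that*

$$\sum_{i\in R(\bar x)}\alpha_i\langle f_i'(\bar x),x\rangle\ge\langle\Lambda,F'(\bar x)x\rangle\quad(\forall x\in C(\bar x)),\qquad\langle\Lambda,F(\bar x)\rangle=0. \tag{4.1}$$

*If (3.1) holds, in particular if $\bar x$ is regular, one can take $\sum\alpha_i=1$. In that case*

$$\max_{i\in R(\bar x)}\langle f_i'(\bar x),x\rangle\ge\langle\Lambda,F'(\bar x)x\rangle\qquad(\forall x\in C(\bar x)).$$

PROOF: Let $n$ be the number of elements of $R(\bar x)$. Give $\tilde Y=\mathbb R^n\times Y$ the maximum norm, and put

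$$\tilde Ax=\big((\langle f_i'(\bar x),x\rangle)_{i\in R(\bar x)},\ Ax\big),\qquad\tilde T=(-\mathbb R_+^n)\times T .$$

By (b), the inclusion in Lemma 3.1 holds for $\tilde A,S,\tilde T$, the compact set being the product of a large cube with $Q$.

Suppose that $\tilde AS-\tilde T$ is dense. By Lemma 3.1 it equals $\tilde Y$. Then $AS-T=Y$, so (3.1) holds. Moreover, representing the point $((-1,\dots,-1),0)$, we find $d\in S$ with $Ad\in T$ and $\langle f_i'(\bar x),d\rangle\le-1$ for all $i\in R(\bar x)$. This contradicts Corollary 3.3.

So the convex cone $\tilde AS-\tilde T$ is not dense. By the Hahn-Banach theorem there is $(\alpha,\Lambda)\ne0$ with

$$\sum_{i\in R(\bar x)}\alpha_i\big(\langle f_i'(\bar x),x\rangle+a_i\big)-\langle\Lambda,Ax-l\rangle\ge0\qquad(\forall x\in S,\ l\in T,\ a_i\ge0).$$

It follows that $\alpha_i\ge0$, that $\Lambda\ge0$ on $T$, and that the inequality in (4.1) holds. Since $T$ contains $K$ and $\pm\bar y$, we get $\Lambda\in K^*$ and $\langle\Lambda,\bar y\rangle=0$.

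If $\alpha=0$, then $\Lambda\le0$ on $AS-T$, and (3.1) would force $\Lambda=0$. So under (3.1) we may divide by $\sum\alpha_i$. ∎

REMARK: If $\dim Y<\infty$, conditions (a)–(c) hold automatically, with $G=0$, $H=F$, $Q=B_Y$ and $h=l=0$. Active scalar inequality constraints can be counted among the $f_i$, after normalizing the optimal value to $0$. In this way Theorem 4.1 yields the multiplier rule of Halkin [4] and, in Banach spaces, that of Yilmaz [13, Theorem 2.2].

We say that $F$ is *strictly Hadamard differentiable* at $x$ if there is a bounded linear operator $F'(x)$ such that $(F(w+sv)-F(w))/s\to F'(x)h$ as $w\to x$, $v\to h$, $s\downarrow0$, for each $h$. By the mean value theorem this is so if $F$ is Gâteaux differentiable near $x$ and $(w,v)\mapsto F'(w)v$ is continuous. Superposition operators in $L^p(0,1)$, $1\le p<\infty$, generated by $C^1$ functions with bounded derivative are of this kind.

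COROLLARY 4.2. *Let $\bar x$ be a local solution of (P), under the standing assumptions of Section 3. Suppose that at each $x\in C\setminus\{\bar x\}$ near $\bar x$ the map $F$ is either Fréchet differentiable or strictly Hadamard differentiable. Suppose also that, for some $\kappa>0$, $\theta\in[0,1)$ and compact $Q$, inclusion (1.1) holds for all $(x,k)\in C\times K$ near $(\bar x,\bar y)$. Then the conclusions of Theorem 4.1 hold.*

PROOF: Replace $Q$ by its closed symmetric convex hull, and take $H=0$. Condition (b) follows from (1.1) at $(\bar x,\bar y)$. Given $x,k,y$ as in (c), inclusion (1.1) supplies admissible $h,l$ with $F'(x)h-l-y\in Q+\theta B_Y$. Under either kind of differentiability,

$$F(w+sv)-F(w)=sF'(x)h+o(\|w-x\|+s)\qquad(w\to x,\ v\to h,\ s\downarrow0).$$

This gives (3.2). ∎

EXAMPLE: Let $C=X=\mathbb R\times\mathbb R\times\ell^2$, $Y=\mathbb R\times\ell^2$, $K=\{0\}$ and $\bar x=0$. For any $c>0$ put, with $0/0=0$,

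$$F(t,s,y)=\Big(\frac{s^3}{s^2+t^4},\ \ y+\frac{c\,t^2y}{\sqrt{t^4+\|y\|^2}}\Big).$$

This map is smooth for $t\ne0$, and $\|F(t,s,y)-(s,y)\|\le(1+c)t^2$. Hence it is Fréchet differentiable everywhere, and $0$ is regular. The derivative of its second component with respect to $y$ is the identity plus a positive semidefinite operator. So (1.1) holds with $Q=[-1,1]\times\{0\}$, and Corollary 4.2 applies whenever $0$ is a local solution.

On the other hand, the first component of $F'(t,0,0)$ vanishes for $t\ne0$, and $F'(t,0,0)-F'(0)$ acts on $\ell^2$ as $c$ times the identity. Moreover, $M$ is the $t$-axis and $\|F(t,t^3,0)\|\le|t|^5$, so there is no linear error bound. The hypotheses of [4], [5], [13] and [14] all fail here.

We turn to maps which need have no derivative away from $\bar x$. Call a bounded set $\Delta\subset Y$ *$K$-precompact* if for every $\varepsilon>0$ there is a finite set $Q_0$ with $\Delta\subset Q_0+K+\varepsilon B_Y$. The next hypothesis is related to Thibault's compactly Lipschitzian maps [10], but compactness is required only modulo the cone.

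COROLLARY 4.3. *Let $\bar x$ be a regular local solution of (P), with the $f_i$ Hadamard differentiable and $F$ Gâteaux differentiable at $\bar x$. Let $\Delta$ be a bounded $K$-precompact set. Suppose that for every $\varepsilon>0$ there is a neighbourhood $U$ of $\bar x$ such that*

$$F(w')-F(w)-A(w'-w)\in\|w'-w\|(\Delta+\varepsilon B_Y)\qquad(\forall w,w'\in U). \tag{4.2}$$

*Then (4.1) holds with some $\Lambda\in K^*$ and $\alpha_i\ge0$, $\sum\alpha_i=1$.*

PROOF: By (4.2), $F$ is Lipschitz near $\bar x$, hence Hadamard differentiable at $\bar x$. By the open mapping theorem [14, Theorem 2.1], regularity implies that for some $\lambda>0$

$$B_Y\subset\lambda\big[A((C-\bar x)\cap B_X)-((K-\bar y)\cap B_Y)\big].$$

This gives (b) with $\kappa=2\lambda$, for any admissible $Q$ and $\theta$.

Take $H=0$ and $\varepsilon=1/(24\lambda)$, with the corresponding $U$ and $Q_0$. Let $Q$ be the symmetric convex hull of $3\lambda Q_0$. Choose $r\le1$ with $\bar x+rB_X\subset U$ and $\lambda(\|A\|+1)r\le1/4$.

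Given $x,k,y$ as in (c), write $y=\lambda[A(x_0-\bar x)-(k_0-\bar y)]$ according to the above inclusion. Put $h=\lambda(x_0-x)$ and $l=\lambda(k_0-k)$. Then $\|h\|,\|l\|\le2\lambda$ and $\|Ah-l-y\|\le1/4$. For $w$ near $x$, $\|v\|\le3\lambda$ and small $s$,

$$F(w+sv)-F(w)-s(l+y)\in s(Av-l-y)+K+sQ+6\lambda\varepsilon sB_Y .$$

So (3.2) holds with $\theta=1/2$, and Theorem 4.1 applies. ∎

REMARK: For $\Delta=\{0\}$, (4.2) is strict Fréchet differentiability. So Corollary 4.3 contains the multiplier rule of [14], and that of [7, Theorem 4.1] for continuously differentiable $F$ and Hadamard differentiable $f_i$.

Next let $K$ be the positive cone of $L^p(0,1)$, $1\le p<\infty$. Truncation from below at a large negative constant shows that $\Delta$ is $K$-precompact whenever $\{|y|^p\mid y\in\Delta\}$ is uniformly integrable. Thus $F$ may be the sum of a strictly Fréchet differentiable map and any Lipschitz map into $L^q(0,1)$, $q>p$, which is Gâteaux differentiable at $\bar x$. The second map need not be compact, and its Lipschitz constant is unrestricted.

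## 5. Sharpness of the hypotheses

Our first result is a converse to Corollary 4.3.

THEOREM 5.1. *Let $Y$ be separable or reflexive, let $\bar y\in K$, and let $\Delta\subset Y$ be bounded, convex and symmetric, but not $K$-precompact. Put $X=\mathbb R\times Y$ and $A(t,y)=y$. Then there are $L>0$ and a map $F:X\to Y$, Gâteaux differentiable at $0$ with $F(0)=\bar y$ and $F'(0)=A$, such that*

$$F(w')-F(w)-A(w'-w)\in L\|w'-w\|\Delta\qquad(\forall w,w'\in X), \tag{5.1}$$

*and $0$ is an isolated point of $F^{-1}(K)$. Consequently, for $C=X$, $N=1$ and $f_1(t,y)=t$, the point $0$ is a regular local solution at which (4.1) has no non-zero solution.*

PROOF: There is $\varepsilon>0$ such that $\Delta\not\subset Q+K+\varepsilon B_Y$ for every compact $Q$. Let $\Sigma$ be the set of unit functionals in $K^*$ which take a value at least $\varepsilon$ on $\Delta$.

Given a non-empty finite set $Y_0\subset Y$ and an integer $n\ge1$, let $Q$ be the symmetric convex hull of $nY_0$. Separating a suitable $z\in\Delta$ from $Q+K+\varepsilon B_Y$, we find a unit $y^*\in K^*$ with

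$$\langle y^*,-z\rangle\ge\varepsilon+n\max_{y\in Y_0}|\langle y^*,y\rangle| .$$

Since $\Delta$ is bounded and symmetric, this shows that $0$ lies in the weak* closure of $\Sigma$. Hence some sequence $y_n^*\in\Sigma$ tends weakly* to $0$. Indeed, for separable $Y$ the dual ball is weak* metrizable, and in a reflexive space each point of the weak closure of a bounded set is the weak limit of a sequence from that set.

Choose $z_n\in\varepsilon^{-1}\Delta$ with $\langle y_n^*,z_n\rangle=1$, and put $c=1+2\sup_n\|z_n\|$. Passing to a subsequence, we may assume that

$$\langle y_n^*,\bar y\rangle<4^{-n},\qquad|\langle y_{n+1}^*,z_n\rangle|\le1/c .$$

The vectors $w_n=cz_n+2z_{n+1}$ lie in a fixed multiple of $\Delta$, and satisfy $\langle y_n^*,w_n\rangle\ge1$ and $\langle y_{n+1}^*,w_n\rangle\ge1$.

Give $X$ the maximum norm. Let $\chi_n$ be the continuous function on $[0,\infty)$ which equals $1$ at $2^{-n}$, vanishes outside $(2^{-n-1},2^{-n+1})$, and is affine on the two remaining intervals. For $x=(t,y)$ define

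$$a_n(x)=|\langle y_n^*,y\rangle|+|\langle y_{n+1}^*,y\rangle|+4^{-n},\qquad F(x)=\bar y+y-\sum_{n\ge1}\chi_n(\|x\|)a_n(x)w_n .$$

The function $\chi_n$ is $2^{n+1}$-Lipschitz, $a_n$ is $2$-Lipschitz, and $a_n(x)\le5\cdot2^{-n}$ for $\|x\|\le2^{-n+1}$. Hence each coefficient $\chi_n(\|x\|)a_n(x)$ is $12$-Lipschitz. At most two coefficients are non-zero at any point, so (5.1) holds for some $L$.

As $x\to0$, the indices of the non-zero coefficients tend to infinity, and they satisfy $4^{-n}\le4\|x\|^2$. Since $y_n^*\to0$ weakly*, the Gâteaux derivative of $F$ at $0$ is $A$.

Finally, let $2^{-n}\le\|x\|\le2^{-n+1}$ with $n\ge2$. Only $\chi_{n-1}$ and $\chi_n$ contribute, and their sum is $1$. Therefore

$$\langle y_n^*,F(x)\rangle\le\langle y_n^*,\bar y\rangle+\langle y_n^*,y\rangle-|\langle y_n^*,y\rangle|-4^{-n}<0,$$

and $F(x)\notin K$. So $0$ is isolated in $F^{-1}(K)$. Condition (4.1) would give $\alpha_1t=\langle\Lambda,y\rangle$ for all $(t,y)$, that is, $\alpha_1=0$ and $\Lambda=0$. ∎

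Thus, for separable or reflexive $Y$ and a bounded convex symmetric set $\Delta$, regularity guarantees Kuhn-Tucker multipliers for all problems satisfying the differentiability assumptions of Corollary 4.3 and (4.2) with a multiple of $\Delta$ if and only if $\Delta$ is $K$-precompact.

When $Q=\{0\}$, Jourani and Silva [5, Theorems 3.2 and 4.2] need only Gâteaux derivatives at the points near $\bar x$, and in this respect their result is not contained in Corollary 4.2. The next theorem shows that it does not extend to $Q\ne\{0\}$ without a further hypothesis, such as the stronger differentiability assumed in that corollary.

THEOREM 5.2. *There exist separable Hilbert spaces $X,Y$, a continuous linear functional $f_1$ and a Lipschitz, everywhere Gâteaux differentiable map $F:X\to Y$ with the following properties, for $C=X$, $K=\{0\}$ and $N=1$. Inclusion (1.1) holds at every $x$, with a fixed $\kappa$, with $\theta=0$ and with a fixed two-dimensional disc $Q$. The point $0$ is a regular local solution of (P). Nevertheless, (4.1) has no non-zero solution.*

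PROOF: We first construct a function $g$ on $\mathbb R\times\ell^2$. Write $\tau=(s^2+\|z\|^2)^{1/2}$. For $\mu\in[0,1]$ and a unit vector $u\in\ell^2$, put

$$g_{\mu,u}(s,z)=\frac{s\,q(s,z)}{\tau^2},\qquad q(s,z)=\|z\|^2+4s\langle z,u\rangle+\mu s^2 .$$

This function is homogeneous of degree one and smooth outside the origin. Its gradient does not vanish on the unit sphere. Where $g_{\mu,u}\ne0$ this follows from Euler's identity. Where $s=0$, the derivative in $s$ equals $1$. Where $q=0$ and $s\ne0$, the gradient in $z$ is $2s(z+2su)$, and $z=-2su$ would give $q=(\mu-4)s^2\ne0$.

After an orthogonal change of $z$, we may suppose that $u$ is the first basis vector and that $z$ lies in the span of the first two. By compactness, $\|\nabla g_{\mu,u}\|$ is therefore bounded above, and bounded below by some $2c\in(0,2]$, uniformly in $\mu$, $u$ and $(s,z)\ne0$.

Choose smooth functions $\mu(\tau)\in[0,1]$ and $u(\tau)$, $\|u(\tau)\|=1$, on $(0,\infty)$ such that $\mu=1$ near $0$, $\mu=0$ on $[1,\infty)$, $u(\tau)\to0$ weakly as $\tau\downarrow0$, and

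$$\tau\big(|\mu'(\tau)|+4\|u'(\tau)\|\big)\le c .$$

It suffices to let both vary slowly with $\ln\tau$, with $u$ running through the successive basis vectors along quarter circles. Put

$$g(s,z)=g_{\mu(\tau),u(\tau)}(s,z),\qquad g(0,0)=0 .$$

The variation of $\mu$ and $u$ changes the gradient by at most $c$. For $(s,z)\ne0$ and small $\lambda\ne0$,

$$\frac{g(\lambda s,\lambda z)}\lambda=s+\frac{4s^2\langle z,u(|\lambda|\tau)\rangle}{\tau^2},$$

which tends to $s$ as $\lambda\to0$. Hence $g$ is Lipschitz and everywhere Gâteaux differentiable, and

$$\|\nabla g\|\ge c,\qquad g(0,z)=0,\qquad|g(s,z)|\le1+5\|z\|. \tag{5.2}$$

Now let $X=\mathbb R\times\mathbb R^2\times\ell^2\times\ell^2(\ell^2)$, with points $x=(t,s_0,s_1,(y_n),(z_n))$, and let $Y=\mathbb R^2\times\ell^2$. Both carry their Hilbert norms. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-\frac12,\frac12]$, with compact support in $(-1,1)$, and take $\varepsilon>0$ with $\varepsilon\max|\chi'|\le c/64$. For $n\ge1$ put

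$$\chi_n(\lambda)=\chi(n+\varepsilon\ln\lambda),\qquad\chi_n(0)=0,\qquad\delta_n=e^{-2(n+1)/\varepsilon}.$$

Let $[n]\in\{0,1\}$ be the parity of $n$, and define

$$g_n(x)=\delta_n\big(1+g(s_{[n]}/\delta_n,\ z_n/\delta_n)\big),$$

$$F_n(x)=y_n+\chi_n(\|x\|)\big(g_n(x)-y_n\big),\qquad F(x)=\big(s_0,s_1,(F_n(x))_{n\ge1}\big).$$

Call $n$ *active* at $x$ if $\|x\|\in\operatorname{supp}\chi_n$. At most two indices are active, and if there are two they are consecutive. For an active $n$ we have $\delta_n\le\|x\|^2\le1$, so by (5.2)

$$|g_n(x)-y_n|\le2\|x\|^2+5\|z_n\|+|y_n|\le8\|x\|. \tag{5.3}$$

The active indices tend to infinity as $x\to0$. Hence (5.3) shows that $F$ has at $0$ the surjective Gâteaux derivative $x\mapsto(s_0,s_1,(y_n))$.

Near a point $x\ne0$, only the components active at $x$ differ from $y_n$. So $(F_n)_n$ has at $x$ a Gâteaux derivative $B_1+B_2$, where $B_2$ collects the terms containing $\chi_n'$. By (5.3), $\|B_2\|\le2\cdot8\cdot c/64=c/4$. The rows of $B_1$ are the vectors

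$$(1-\chi_n)\nabla y_n+\chi_n\nabla g_n .$$

They involve disjoint sets of variables, so they are mutually orthogonal. Their norms are uniformly bounded and are at least $c/2$. Consequently $F$ has a bounded derivative and is Lipschitz, and

$$\|(B_1+B_2)^*y\|\ge\frac c4\|y\|\qquad(\forall y\in\ell^2).$$

So the image of $\kappa B_X$ under $B_1+B_2$ contains the unit ball of $\ell^2$, where $\kappa=4/c$. This gives (1.1) with $Q=(1+\kappa)B_{\mathbb R^2}\times\{0\}$. At $x=0$, (1.1) is clear.

Let $x\ne0$ be small and suppose that $F(x)=0$. Then $s_0=s_1=0$. For some $n$ we have $\chi_n(\|x\|)=1$, and (5.2) gives $F_n(x)=\delta_n\ne0$, a contradiction. So $0$ is an isolated feasible point, and hence a local solution for $f_1(x)=t$. Since $F'(0)$ is surjective and vanishes on the $t$-axis, (4.1) forces $\alpha_1=0$ and $\Lambda=0$. ∎

REMARK: Each of Theorems 5.1 and 5.2 shows that Gâteaux differentiability and regularity at $\bar x$ alone do not imply the conclusion of [7, Theorem 4.1], even for Lipschitz data.
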